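# Opacity, Detectability and A-Diagnosability for Discrete Event Systems with Arbitrarily Many Modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a property holds for all systems assembled from any number of copies of finitely many modules. The observer knows the system and can tell the copies of an observable event apart, and a state is secret if at least one module is in a secret state. For a class of architectures closed under subgraphs, we show that opacity of all such systems is decidable if and only if the paths in the class have bounded length. The same holds for A-diagnosability. For families obtained by replication nested to a fixed depth $d$, opacity of all members is $2d$-EXPSPACE-complete. For $d\ge1$, the number of copies needed to reveal a secret is $(2d+2)$-fold exponential in the worst case. In contrast, it is undecidable, already at depth one, whether some number of copies makes a system weakly detectable. If the unobservable events of a replicated family are private, one copy of each module determines both opacity and weak detectability.

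## 1 Introduction

Large discrete event systems (DES) are usually parallel compositions of small automata, many of which are copies of each other. A plant carries many identical sensors, and a factory has many cells, each with many machines. The number of copies is rarely fixed when the modules are designed. A designer therefore needs guarantees that hold for every number of copies.

This matters especially under partial observation, because each new copy is a new source of information. Opacity requires that an intruder is never certain that the system is in a secret state [13]. Weak detectability requires that the state can be determined along some trajectory [14]. A-diagnosability requires that after a fault it always remains possible to detect it [16]. Adding copies may destroy opacity and may create detectability.

For one given composition, these problems are well understood. Following Yin and Lafortune [19], Masopust and Yin [9] proved that all three are EXPSPACE-complete, and PSPACE-complete if the unobservable events are private. Later work developed compositional algorithms, again for one composition at a time; see [11] and the overview [18]. Rohloff and Lafortune [12] studied the verification and control of similar modules with global and private events. Verification for all numbers of processes is undecidable in general [1], and its classical decidable cases concern temporal properties [3,5]. Kouvaros and Lomuscio [7] obtained cutoffs for universal temporal-epistemic specifications in which the knowledge of an agent is given by its local state. Opacity is of a different kind: for every execution there must *exist* another one with the same complete observation. We know of no earlier decision procedure for it when arbitrarily many modules share unobservable events.

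In this paper, we determine when the number of modules can be left unbounded. Throughout, the observer knows which system it watches and which copy of an observable event occurs. A state is secret if some module is in a secret state, unless we say otherwise. We prove the following.

1. For a subgraph-closed class of architectures, opacity of all networks over a given library of modules is decidable exactly when the class excludes some path. The same holds for A-diagnosability (Theorem 19).
2. For replication nested to a fixed depth $d$, opacity of all instances is $2d$-EXPSPACE-complete (Theorem 10). For $d\ge1$, the worst-case number of copies that must be inspected is $(2d+2)$-fold exponential (Theorem 11). Thus a plant with identical sensors can stay opaque until their number is fourfold exponential in the size of the model.
3. Whether some instance is weakly detectable is undecidable at depth one. So is opacity of all instances if a state is secret only when *all* modules are in secret states (Theorem 15).
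4. If the unobservable events of a replicated family are private, opacity and weak detectability do not depend on the number of copies (Theorem 12 and Corollary 16).

The main idea is in Lemma 7. It describes a copy by the time slots in which it acts and lets all possible copies act together. This replaces the quantification over systems by finitely many quantifiers over words. We also use several known tools. Letting one process imitate another is standard in parameterized verification [3,5]. Lemma 9 is a form of Stockmeyer's yardstick construction [15]; see [6,8] for related bounds. The connection between bounded paths and nested replication comes from the theory of depth-bounded processes [10,17].

## 2 Preliminaries and Definitions

A DES is a nondeterministic finite automaton (NFA) $G=(Q,\Sigma,\delta,Q^0)$ with generated language $L(G)$. Every event is observable or unobservable, and the projection $P$ erases the unobservable ones. The *estimate* after $s\in L(G)$ is
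$$R_G(s)=\bigcup\{\delta(Q^0,s')\mid P(s')=P(s)\}.$$
In a parallel composition, an event is executed jointly by all modules that have it in their alphabets. It is common to assume that the reachable part of a system has no deadlock and no unobservable cycle. Our upper bounds need neither assumption, and our lower bounds hold under both.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPSPACE consists of the problems solvable in space $\exp_k(\mathrm{poly})$, where $\mathrm{poly}$ is a polynomial in the size of the input. In particular, $0$-EXPSPACE is PSPACE.

**Definition 1 (Scheme).** A *scheme* is a finite rooted tree $V$ in which every node $v$ has a finite set $\Sigma_v$ of *own* events, a DES $G_v$, and a set $S_v$ of secret states of $G_v$. The sets $\Sigma_v$ are pairwise disjoint, and $\Sigma$ is their union. The alphabet $A_v$ of $G_v$ consists of the own events of $v$ and of its ancestors. The *depth* of the scheme is the number of edges on its longest branch.

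**Definition 2 (Instance).** An *instance* is a finite rooted tree $I$ in which every node $i$ has a *type* $[i]\in V$. The type of the root is the root of $V$. The types of the children of $i$ are exactly the children of $[i]$, each occurring at least once.

Node $i$ *owns* the events $(\sigma,i)$ for $\sigma\in\Sigma_{[i]}$, and $(\sigma,i)$ is observable if and only if $\sigma$ is. The module at $i$ is a copy of $G_{[i]}$ in which $\sigma\in\Sigma_v$ is renamed to $(\sigma,j)$, where $j$ is the node of type $v$ on the path from the root to $i$. The system $G_I$ is the parallel composition of these modules. We write $G[n]$ for the system in which every node has exactly $n$ children of each required type.

A scheme with a root $H$ and one leaf $T$ gives $G[n]=H\|T_1\|\cdots\|T_n$, with global and private events as in [12]. A scheme of depth two can describe any number of cells with any number of machines in each. Modules that occur only once can be composed into the root, and a module can ignore an event by means of self-loops.

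For a word $s$ over the events of $G_I$, the *view* $s|_i\in A_{[i]}^*$ keeps the events owned by $i$ or its ancestors and drops their second components. Views commute with $P$. The set of states reached by $s$ is the product of the sets reached by its views. In particular, $s\in L(G_I)$ if and only if $s|_i\in L(G_{[i]})$ for all $i$.

A *subinstance* $I$ of $J$ is an ancestor-closed subtree that is itself an instance. The *restriction* $s_I$ of a word of $G_J$ erases the events owned outside $I$. It has the same views as $s$ at the nodes of $I$.

**Lemma 3.**

(a) *Let $z_i\in A_{[i]}^*$ for $i\in I$. Suppose that erasing $\Sigma_{[i]}$ from $z_i$ gives $z_j$ whenever $j$ is the parent of $i$. Then some word $s$ satisfies $s|_i=z_i$ for all $i$.*

(b) *Let $\varphi\colon J\to I$ preserve types and parents. Let $\varphi^*(s)$ arise from $s$ by replacing each event $(\sigma,i)$ with the list of all $(\sigma,j)$ such that $\varphi(j)=i$. Then $\varphi^*(s)|_j=s|_{\varphi(j)}$ for all $j\in J$.*

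*Proof.* For (a), add the nodes one at a time, parents first. When $i$ is added, the events seen by its parent $j$ spell $z_j$. Insert events owned by $i$ at the places prescribed by $z_i$. No node added earlier sees them.

For (b), node $j$ sees exactly one event of the list replacing $(\sigma,i)$ if $i$ is $\varphi(j)$ or one of its ancestors. Otherwise it sees none. ∎

## 3 Parameterized Opacity

We first recall current-state opacity [13] and define its parameterized version.

**Definition 4 (Parameterized opacity).** A DES $G$ with a set $Q_S$ of secret states is *opaque* if $R_G(s)\not\subseteq Q_S$ for all $s\in L(G)$. A state of $G_I$ is secret if at least one of its components is. The *parameterized opacity problem* asks whether $G_I$ is opaque for every instance $I$ of a given scheme.

This is one of the two conventions for composed secrets in [11]. It includes a secret held by the root alone. The other convention is treated in Theorem 15.

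**Example 5.** The root executes one of the unobservable events $a_1,\dots,a_k$, where $k\ge3$, and only $a_1$ leads to a secret state. After $a_j$, each copy of the leaf executes one observable event $b_h$ with $h\ne j$. A copy thus excludes one possibility, and $G[n]$ is opaque if and only if $n<k-1$.

Let $L_v^{\rm ns}$ be the set of words under which $G_v$ can reach a nonsecret state. An *alibi* for $s\in L(G_I)$ is a word $s'$ such that $P(s')=P(s)$ and $s'|_i\in L^{\rm ns}_{[i]}$ for all $i$. The system $G_I$ is opaque if and only if each of its words has an alibi.

**Lemma 6.** *If $I$ is a subinstance of $J$ and $G_J$ is opaque, then $G_I$ is opaque.*

*Proof.* Every node of $I$ has children of all required types. We can therefore define, from the root down, a map $\varphi\colon J\to I$ that preserves types and parents and is the identity on $I$. For $s\in L(G_I)$, the word $\varphi^*(s)$ is in $L(G_J)$ and restricts to $s$. Its alibi restricts to an alibi for $s$. ∎

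We now eliminate the instances from the problem. A *schedule* is a sequence $w=(\sigma_1,\dots,\sigma_\ell)$ with $\ell\ge1$ and $\sigma_t\in\Sigma\cup\{\varepsilon\}$. It records the name of the event in each time slot, but not its owner. Fix a schedule.

- A *$v$-story* is a sequence $z=(z_1,\dots,z_\ell)$ of words over $A_v$.
- A *$v$-pattern* is a $v$-story $u$ with $u_t\in\{\sigma_t,\varepsilon\}$ for all $t$.
- For a child $c$ of $v$, a $c$-story $z'$ *extends* a $v$-story $z$ if erasing $\Sigma_c$ from $z'_t$ gives $z_t$ for all $t$.

The next two notions are defined from the leaves up. A $v$-pattern $u$ is *feasible* if $u_1\cdots u_\ell\in L(G_v)$ and, for every child $c$ of $v$, some feasible $c$-pattern extends $u$. A $v$-story $z$ *covers* a $v$-pattern $u$ if

- **(C1)** $P(z_t)=P(u_t)$ for all $t$;
- **(C2)** $z_1\cdots z_\ell\in L^{\rm ns}_v$;
- **(C3)** for every child $c$ of $v$, every feasible $c$-pattern that extends $u$ is covered by some $c$-story that extends $z$.

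**Lemma 7.** *If, for every schedule, every feasible root pattern is covered, then all instances are opaque. If a feasible root pattern for a schedule of length $\ell$ is not covered, then $G[n]$ is not opaque for any $n\ge2^\ell$.*

*Proof.* For the first claim, let $s=s_1\cdots s_\ell\in L(G_I)$, where each $s_t$ is one event, with name $\sigma_t$. If $s$ is empty, take $\ell=1$ and $s_1=\sigma_1=\varepsilon$. Each node $i$ has the pattern $u^i=(s_1|_i,\dots,s_\ell|_i)$, which extends the pattern of its parent. These patterns are feasible, by induction from the leaves, because every node has a child of each required type.

Choose a story that covers the root pattern. Going down the instance and using (C3), choose for each node $i$ a story $z^i$ that covers $u^i$ and extends the story of its parent. For every $t$, Lemma 3(a) gives a word $s'_t$ with $s'_t|_i=z^i_t$ for all $i$.

By (C1), each node owns the same observable events in $s'_t$ as in $s_t$, counted with multiplicity. Since $s_t$ has at most one event, $P(s'_t)=P(s_t)$. By (C2), the word $s'_1\cdots s'_\ell$ is an alibi for $s$.

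For the second claim, let $u$ be a feasible root pattern. We build an instance $I$ whose nodes $i$ carry feasible patterns $u^i$. The root carries $u$. For every child $c$ of $[i]$ and every feasible $c$-pattern that extends $u^i$, node $i$ gets one child of type $c$ carrying that pattern. This gives between $1$ and $2^\ell$ children of each type.

Let $s_t$ list, in any order, all events $(\sigma_t,i)$ with $\sigma_t\in\Sigma_{[i]}$ and $u^i_t=\sigma_t$. Their owners have the same type, so each node sees at most one of them. Since the patterns extend each other along branches, $s_t|_i=u^i_t$ for all $i$. Hence $s=s_1\cdots s_\ell\in L(G_I)$.

Suppose that $s$ has an alibi. Factor it as $s'_1\cdots s'_\ell$ with $P(s'_t)=P(s_t)$, and put $z^i_t=s'_t|_i$. We claim that $z^i$ covers $u^i$ for every $i$. Condition (C1) holds because views commute with $P$, and (C2) holds by the definition of an alibi. Condition (C3) follows by induction from the leaves: every feasible extension of $u^i$ is carried by a child of $i$, and the story of that child extends $z^i$.

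Thus, if $u$ is not covered, then $G_I$ is not opaque. Lemma 6 completes the proof. ∎

**Lemma 8.** *Fix $d$. For schemes of depth at most $d$, the existence of an uncovered feasible root pattern is decidable in space $\exp_{2d}(\mathrm{poly})$. If there is one, then there is one of length at most $\exp_{2d+1}(\mathrm{poly})$.*

*Proof.* Encode $(w,u)$ by the word $\langle\sigma_1,u_1\rangle\cdots\langle\sigma_\ell,u_\ell\rangle$, where each bracket is one letter. Encode $(w,u,z)$ by
$$\langle\sigma_1,u_1\rangle z_1\cdots\langle\sigma_\ell,u_\ell\rangle z_\ell.$$
For a child $c$, let $\rho_c$ be the relabeling that erases $\Sigma_c$ from the second components of the brackets.

The feasible $v$-patterns are recognized by an NFA $F_v$. It is the product of $G_v$, reading the second components, with the automata $\rho_c(F_c)$ for the children $c$. Hence $F_v$ has at most $\exp_1(\mathrm{poly})$ states, and polynomially many if $v$ is a leaf.

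For $v$ of height $k$, we construct an NFA $C_v$ with $\exp_{2k}(\mathrm{poly})$ states that accepts $(w,u,z)$ if and only if $z$ covers $u$. An NFA of polynomial size checks the format, (C1) and (C2). This settles the case $k=0$. For $k\ge1$ and a child $c$ of $v$, proceed as follows.

1. In $C_c$, turn the transitions under story letters from $\Sigma_c$ into $\varepsilon$-transitions. The result accepts $(w,u',z)$ if and only if some extension of $z$ covers $u'$.
2. Determinize and complement it, and intersect with $F_c$, which skips the story letters. The result has $\exp_{2k-1}(\mathrm{poly})$ states.
3. Apply $\rho_c$. This gives an NFA for the triples $(w,u,z)$ that violate (C3) at $c$.
4. Determinize and complement again, obtaining $\exp_{2k}(\mathrm{poly})$ states.

Let $C_v$ be the product of these automata, over all children, with the NFA for (C1) and (C2). It still has $\exp_{2k}(\mathrm{poly})$ states.

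At the root, turn all story transitions into $\varepsilon$-transitions, and call the result $C$. We must find a nonempty word accepted by $F_{\rm root}$ and rejected by $C$. A nondeterministic search stores one state of $F_{\rm root}$ and one set of states of $C$. Savitch's theorem gives the space bound, and the number of such pairs gives the length bound. ∎

For the lower bounds, we use formulas whose variables range over words of a common length $\ell\ge1$, each over its own finite alphabet. A formula is of class $E_k$ if it consists of $k$ alternating quantifiers, the first existential, followed by the statement that a complete deterministic automaton (DFA) accepts the variables read in parallel. Several variables can be merged into one, and positions and sets of positions are encoded by binary words.

By prenexing and products, $E_k$ is closed under conjunction and existential quantification. Moreover, $E_{k+1}$ contains $E_k$ and the negations of its formulas. A fixed number of these operations takes polynomial time.

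**Lemma 9.** *Fix $k\ge0$.*

(a) *Deciding whether an $E_{k+2}$ sentence holds for some $\ell$ is $k$-EXPSPACE-hard.*

(b) *For every $m\ge1$, there is an $E_{k+2}$ sentence of size polynomial in $m$ that holds for some $\ell$, but for no $\ell<\exp_{k+1}(m)$.*

*Proof.* Let $\lambda_0=m$ and $\lambda_{j+1}=\lambda_j2^{\lambda_j}$, so that $\lambda_j\ge\exp_j(m)$. We construct $E_{j+1}$ formulas $\mathrm{dist}_j(p,q)$ stating that $q=p+\lambda_j$. For $j=0$, a DFA suffices.

Given $\mathrm{dist}_j$, let $\mathrm{ruler}_j(p,q,Z)$ state that

- $p,q\in Z$, and $\mathrm{dist}_j(p,r)$ holds for some $r\le q$;
- for all $r,r'\in[p,q]$ with $\mathrm{dist}_j(r,r')$, we have $|Z\cap[r,r')|=1$, and $r\in Z$ if and only if $r'\in Z$.

This is an $E_{j+2}$ formula. It says that $Z$ cuts $[p,q)$ into one or more blocks of length $\lambda_j$.

The formula $\mathrm{dist}_{j+1}(p,q)$ asserts the existence of such a set $Z$ and of a binary word in which the blocks count from $0$ to $2^{\lambda_j}-1$. A DFA checks that the first block consists of zeros and that exactly the last block consists of ones. For all $r,r'\in[p,q)$ with $\mathrm{dist}_j(r,r')$, we require that the bits at $r$ and $r'$ differ if and only if all earlier bits in the block of $r$ are ones. The resulting formula is in $E_{j+2}$.

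For (b), take the sentence $\exists p,q\ \mathrm{dist}_{k+1}(p,q)$.

For (a), consider a deterministic Turing machine that uses fewer than $\lambda_k$ cells, with $m$ polynomial in the length of its input. We assert the existence of a word $\#c_1\#\cdots\#c_h\#$ whose set $Z$ of separator positions satisfies $\mathrm{ruler}_k(1,\ell,Z)$. A DFA checks that $c_1$ is the initial configuration padded with blanks and that an accepting state occurs. Finally, whenever $\mathrm{dist}_k(p,q)$ holds and $p\notin Z$, the letter at $q$ must be the one that the machine prescribes from the letters at $p-1$, $p$ and $p+1$. This $E_{k+2}$ sentence holds for some $\ell$ exactly when the machine accepts. ∎

We can now determine the complexity of the problem.

**Theorem 10.** *Parameterized opacity is decidable. For every fixed $d\ge0$, it is $2d$-EXPSPACE-complete for schemes of depth $d$. The lower bound holds even for deterministic modules.*

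*Proof.* The upper bound follows from Lemmas 7 and 8. The construction in Lemma 8 is effective in $d$, which gives decidability for all schemes.

For the lower bound, we reduce from Lemma 9(a) with $k=2d$. Consider a sentence
$$\Phi=\exists x_0\,\forall y_0\cdots\exists x_d\,\forall y_d\ \ D(x_0,y_0,\dots,x_d,y_d),$$
where $D$ is a DFA, and the alphabets $X_j$ of $x_j$ and $Y_j$ of $y_j$ are pairwise disjoint.

The scheme is a path $v_0,\dots,v_d$. Node $v_j$ owns the observable events $X_j$ and the unobservable events $Y_j$. The root also owns unobservable events $\alpha,\beta$ and observable events $\#,\diamond$. Each inner module has a single state with all self-loops. The leaf module generates the prefixes of
$$(\alpha+\beta)\,(X_0Y_0\cdots X_dY_d\,\#)^+\,\diamond^+,$$
with one restriction. After $\beta$, it runs $D$ on the rounds and enables the first $\diamond$ only if $D$ rejects. The state reached by $\diamond$ after $\alpha$ is the only secret state of the scheme. The modules are deterministic and of polynomial size. Every round can be completed from the root down, so no instance has a reachable deadlock. There is also no reachable unobservable cycle.

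A word without $\diamond$ is its own alibi. In a word $s$ with $\diamond$, each node $i$ has produced two words $x^i$ and $y^i$ whose length $\ell$ is the number of rounds. The observation determines $\ell$ and all $x^i$. An alibi must start with $\beta$. Changing the first event to $\beta$ and changing the letters of the words $y^i$ preserves the observation.

Hence $s$ has an alibi if and only if the words $y^i$ can be chosen so that $D$ rejects along every branch of the instance. Choices in disjoint subtrees are independent. Therefore $s$ has no alibi if and only if
$$\forall y_0\ \exists i_1\ \forall y_1\cdots\exists i_d\ \forall y_d\ \ D(x^{i_0},y_0,\dots,x^{i_d},y_d),\tag{1}$$
where $i_0$ is the root and $i_j$ ranges over the children of $i_{j-1}$.

Clearly, (1) implies $\Phi$. Conversely, let $\Phi$ hold for $\ell$, and let $n\ge\max_j|X_j|^\ell$. Take a word of $G[n]$ that starts with $\alpha$ and ends with $\diamond$, in which the root produces a witness $x_0$ and the children of each inner node produce all observable words of length $\ell$. This word satisfies (1).

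Thus some instance is not opaque if and only if $\Phi$ holds for some $\ell$. Since $2d$-EXPSPACE is closed under complement, the result follows. ∎

The same arguments show how many copies have to be inspected.

**Theorem 11.** *Fix $d\ge1$. If a scheme of depth $d$ has an instance that is not opaque, then $G[n]$ is not opaque for any $n\ge\exp_{2d+2}(\mathrm{poly})$. Conversely, for every $m\ge1$, there is a scheme of depth $d$ and of size polynomial in $m$ such that $G[n]$ is opaque for all $n<\exp_{2d+2}(m)$, but not for all $n$.*

*Proof.* The upper bound follows from Lemmas 7 and 8.

For the lower bound, take the sentence of Lemma 9(b) with $k=2d$. Add a binary track to $y_0$ and one to $x_1$, and let $D$ also require these tracks to be equal. Since $x_1$ is chosen after $y_0$, the sentence holds for the same lengths as before.

Apply the reduction of Theorem 10. If a word of $G[n]$ satisfies (1), then $\ell\ge\exp_{2d+1}(m)$. Moreover, each of the $2^\ell$ values of the new track is produced by some child of the root. Hence $n\ge2^\ell\ge\exp_{2d+2}(m)$. ∎

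Shared unobservable events are the only reason why the number of copies matters. Suppose that only leaves own unobservable events, so that these events are private in every instance. Local words with matching observations can then be interleaved, and, as observed in [9],
$$R_{G_I}(s)=\prod_{i\in I}R_{G_{[i]}}(s|_i).\tag{2}$$

**Theorem 12.** *If only leaves own unobservable events, then an instance is opaque if and only if $G[1]$ is. For such schemes, parameterized opacity is PSPACE-complete.*

*Proof.* The product (2) consists of secret states if and only if one of its factors does. If this happens at node $i$, restrict $s$ to a subinstance isomorphic to $V$ that contains $i$. The factor at $i$ is unchanged, so $G[1]$ is not opaque. The converse is Lemma 6.

Opacity of $G[1]$ is checked in polynomial space by guessing an observation and storing the local estimates, as in [9]. Hardness is the case $d=0$ of Theorem 10. ∎

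## 4 Parameterized Detectability

We recall the two weak forms of detectability [14].

**Definition 13 (Weak (periodic) detectability).** A DES $G$ is *weakly detectable* if there are a number $b$ and an infinite trajectory $s$ such that $|R_G(t)|=1$ for every prefix $t$ of $s$ with $|P(t)|>b$. It is *weakly periodically detectable* if there are $b$ and $s$ such that every prefix $t$ of $s$ extends to a prefix $tt'$ of $s$ with $|P(t')|<b$ and $|R_G(tt')|=1$.

Asking whether *all* instances are detectable gives nothing new.

**Lemma 14.** *If $G[1]$ is weakly (periodically) detectable, then so is every instance.*

*Proof.* Let $s$ be a witnessing trajectory of $G[1]$, and let $\varphi\colon I\to V$ be the type map. The subinstances isomorphic to $V$ cover $I$, and $\varphi^*(s)$ restricts to $s$ on each of them. The estimate of a word projects into the estimate of each of its restrictions. Hence a prefix of $\varphi^*(s)$ has a singleton estimate whenever all these restrictions do.

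If $t$ is a prefix of $s$, then $\varphi^*(t)$ restricts to $t$, and longer prefixes of $\varphi^*(s)$ restrict to prefixes of $s$ that extend $t$. Thus $\varphi^*(s)$ is a witness with the bound $(b+1)|I|$. ∎

The relevant question is whether *some* instance is detectable, that is, whether enough identical sensors determine the state.

**Theorem 15.** *The following problems are undecidable, even for schemes with a one-state root and one deterministic leaf:*

(a) *whether $G[n]$ is weakly (periodically) detectable for some $n$;*

(b) *whether $G[n]$ is opaque for all $n$, when a state is secret only if all its components are secret.*

*Proof.* It is undecidable whether a deterministic Turing machine $\mathcal M$, started on the first cell of a blank tape, stays within the cells $1,\dots,\ell$ for some $\ell$. Indeed, a simulator can visit a new cell after every simulated step.

Write configurations as words over an alphabet $\Gamma$, and let $B$ be the set of words with exactly one head symbol. For $x\in B$, let $\mathrm{succ}(x)$ be the next configuration, of the same length. It has no head symbol if the head leaves the word, and it equals $x$ if $x$ is halting. Write $x\rhd y$ if $y=\mathrm{succ}(x)$ or if $y$ is the initial configuration of length $|x|$. A DFA recognizes this relation.

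Call a nonempty set $W\subseteq B\cap\Gamma^\ell$ *closed* if $x\in W$ and $x\rhd y$ imply $y\in W$. A closed set contains the initial configuration and all its successors, so $\mathcal M$ stays within $\ell$ cells. Conversely, if $\mathcal M$ stays within $\ell$ cells, its reachable configurations form a closed set.

The root has one state with all self-loops. It owns observable events $\#,\diamond$ and an unobservable copy of $\Gamma\cup\{\bot\}$. The leaf owns an observable copy of $\Gamma$. It executes arbitrary rounds $y_tx_t\#$, where $y_t$ is an unobservable letter of the root and $x_t$ is its own letter, and it remembers $y_1$ in its state.

After at least one complete round, the leaf enables $\diamond$ if and only if $x\in B$ and $x\ne y$. This event leads to a state *bad* if $x\rhd y$, and to a state *good* otherwise. These two states have only a self-loop under $\diamond$. No instance has a reachable deadlock or unobservable cycle.

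Before $\diamond$, the estimate is never a singleton, because $y_1$ is unknown. Suppose that $\diamond$ occurs after $\ell$ rounds, and let $W\subseteq B\cap\Gamma^\ell$ be the set of words produced by the copies. Every nonempty subset of $B\cap\Gamma^\ell$ with at most $n$ elements arises in this way in $G[n]$.

The hidden words $y$ consistent with the observation are exactly the words of length $\ell$ outside $W$. The word $\bot^\ell$ puts the state in which all copies are good into the estimate. The estimate contains another state if and only if $x\rhd y$ for some $x\in W$ and $y\notin W$. Hence it is a singleton exactly when $W$ is closed, and it never changes afterwards.

Therefore $G[n]$ is weakly detectable, and equally weakly periodically detectable, if and only if there is a closed set with at most $n$ elements. This proves (a).

For (b), let the secret states be the state of the root and the state *good*. Opacity of $G[n]$ then fails under the same condition. ∎

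In particular, no computable function of the scheme bounds the least number of copies that gives weak detectability. Once more, this is caused by shared unobservable events.

**Corollary 16.** *If only leaves own unobservable events, then an instance is weakly (periodically) detectable if and only if $G[1]$ is.*

*Proof.* One direction is Lemma 14. For the other, take a witnessing trajectory of an instance and a node that owns infinitely many of its events. Restrict the trajectory to a subinstance isomorphic to $V$ that contains this node. The restriction is infinite. By (2), restriction preserves singleton estimates, and it does not increase the number of observations in any factor of the trajectory. Hence the restricted trajectory is a witness. ∎

## 5 Parameterized A-Diagnosability

Some events of a scheme are now declared to be faults, and so are all their copies. We use the logical form of A-diagnosability [16] adopted in [9].

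**Definition 17 (A-diagnosability).** A word is *faulty* if it contains a fault. A word $t$ *diagnoses* $s$ if $st\in L(G)$ and every word of $L(G)$ with observation $P(st)$ is faulty. The DES $G$ is *A-diagnosable* if every faulty $s\in L(G)$ is diagnosed by some word.

**Theorem 18.** *It is decidable whether all instances of a scheme are A-diagnosable. For fixed depth $d\ge1$, if some instance is not A-diagnosable, then there is such an instance with at most $\exp_d(\mathrm{poly})$ nodes.*

*Proof.* Let $s\in L(G_J)$ be a faulty word that no word diagnoses. Define the *profile* of a node $j$ from the leaves up. It consists of

- the type of $j$;
- the set of states reached by $s|_j$;
- a bit telling whether $s|_j$ is faulty;
- the set of profiles of the children of $j$.

Nodes of height at most $k$ have at most $\exp_{k+1}(\mathrm{poly})$ different profiles.

Keep the root and, below each kept node, one child of each profile. This gives a subinstance $I$ with at most $\exp_d(\mathrm{poly})$ nodes. Define $\varphi\colon J\to I$ from the root down, by mapping a child of $j$ to the kept child of $\varphi(j)$ with the same profile. The map preserves profiles and parents, and it is the identity on $I$. In particular, $s_I$ is faulty.

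Suppose that $t$ diagnoses $s_I$ in $G_I$. The views $s|_j$ and $s|_{\varphi(j)}$ reach the same states, so Lemma 3(b) gives $s\varphi^*(t)\in L(G_J)$. By the choice of $s$, some fault-free word of $G_J$ has the same observation as $s\varphi^*(t)$. Its restriction to $I$ is fault-free and has the observation $P(s_It)$, which is a contradiction.

Thus $G_I$ is not A-diagnosable. The bound on $|I|$ is computable from the scheme, and each of the finitely many instances within it can be checked by the subset construction. ∎

## 6 Arbitrary Architectures

So far the modules have been arranged in a hierarchy. We now allow arbitrary interconnections and locate the boundary of decidability.

A *library* consists of a finite alphabet, partitioned into *ports*, and finitely many DES whose alphabets are unions of ports. Observable events, faults and secret states are specified as before.

A *network* over the library is a finite nonempty set of copies of these DES. Each port $\pi$ of each copy is attached to one *channel* of type $\pi$, and the copy uses the event $(\sigma,c)$ in place of $\sigma\in\pi$, where $c$ is that channel. Any positive number of copies may be attached to a channel. The behavior of the network is the parallel composition of the copies, and a state is secret if some component is.

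The *architecture* of the network is the bipartite incidence graph between the copies and the channels attached to at least two of them.

**Theorem 19.** *Let $\mathcal K$ be a fixed class of finite graphs closed under isomorphism and subgraphs. The following are equivalent:*

(a) *some path does not belong to $\mathcal K$;*

(b) *it is decidable, given a library, whether all its networks with architecture in $\mathcal K$ are opaque;*

(c) *it is decidable, given a library, whether all its networks with architecture in $\mathcal K$ are A-diagnosable.*

The theorem follows from Theorems 10 and 18 and the next two lemmas.

**Lemma 20.** *If $\mathcal K$ excludes a path, then from a library one can compute finitely many schemes whose instances are, up to renaming and regrouping of modules, exactly the networks with architecture in $\mathcal K$.*

*Proof.* Let $\mathcal K$ exclude the path on $k$ vertices. Ding [4] proved that the graphs without this path as a subgraph contain no infinite antichain in the subgraph order. Hence $\mathcal K$ is defined by finitely many forbidden subgraphs, which we build into the algorithm. Let each have at most $f\ge1$ vertices.

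*Plans.* A *plan* is a labeled rooted tree of depth at most $k$. The label of a node lists the ports for which the node owns a channel. It may also name one DES of the library. In that case it gives, for each port of the DES, the depth of the ancestor, or of the node itself, whose channel is used. A plan is *valid* if it has a module, all channels referred to exist, and all channels are used. There are finitely many labels, and every valid plan describes a network.

Every network with architecture in $\mathcal K$ has a valid plan. To see this, take a depth-first search forest of the architecture and add a common root. Its depth is less than $k$, and each edge of the architecture joins a vertex to one of its ancestors. Let a shared channel be owned by the highest vertex among the channel and its neighbors. All modules attached to the channel then lie in the subtree of its owner. Let every other channel be owned by its only module. In this way, each node owns at most one channel per port.

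*Shapes.* Put $m=2f(k+1)$. The *shape* of a node consists of its label and, for each shape, the number of its children of that shape, truncated at $m$. The shape of a plan is that of its root. There are finitely many shapes of plans, and validity depends only on the shape. By induction on the depth, plans of the same shape have the same ancestor-closed labeled subtrees with at most $m$ nodes.

An occurrence of a forbidden graph is witnessed by at most $2f$ modules: its module vertices, and two modules for each of its channel vertices. Together with their ancestors, they form a subtree with at most $m$ nodes. Hence membership of the architecture in $\mathcal K$ also depends only on the shape. We can list the admissible shapes by testing one plan of each shape.

*Schemes.* Unfold an admissible shape from the root. A child shape with count $j<m$ gives $j$ *fixed* children. A child shape with count $m$ gives $m-1$ fixed children and one *replicated* child. Every node owns fresh copies of the events of its channels, and its module, if it has one, is renamed accordingly.

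Merge each fixed child into its parent by composing their modules, uniting their own events, and passing its children to the parent. A composed state is secret if one of its components is. Give a one-state nonsecret module to each node that has none, and add self-loops for the events that a module does not use. The instances of the resulting scheme describe exactly the plans of the given shape. ∎

**Lemma 21.** *If $\mathcal K$ contains all paths, then the problems in Theorem 19(b) and (c) are undecidable.*

*Proof.* By Berger's theorem [2], it is undecidable whether a finite set $T$ of Wang tiles tiles the plane. A *row* is a nonempty word of horizontally matching tiles. For rows $x$ and $y$, write $x\to y$ if $|x|=|y|+1$ and each $y_t$ fits on top of $x_t$.

If $T$ tiles the plane, we fix rows $x^1,x^2,\dots$ with $|x^j|=j$ and $x^{j+1}\to x^j$. Otherwise, by compactness, some finite square cannot be tiled, and we fix an $n$ for which there is no sequence of $n$ consecutive arrows.

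The class $\mathcal K$ may allow many networks other than chains, and the reduction must be correct for all of them. We achieve this by making the modules count first, which assigns consistent levels to their channels.

The library has three ports $\pi_0,\pi_1,\pi_2$ and two modules $M_0,M_1$. Each of $\pi_0$ and $\pi_1$ contains a copy of $T\cup\{\tau\}$. Module $M_p$ uses $\pi_p$ as its input and $\pi_{1-p}$ as its output; otherwise the two modules are equal. We write $a?$ and $a!$ for the input and output copies of $a$. For words with $|x|=|y|+1=h+1\ge2$, put
$$[x,y]=x_1?\,y_1!\cdots x_h?\,y_h!\,x_{h+1}?.$$
The *counting words* are the words $[\tau^{h+1},\tau^h]$ with $h\ge1$.

Suppose that the input and output channels of some modules have positive *levels*, and that each of these modules has input level one above its output level. Given words $w^j$ of length $j$, their *sweep* is the following sequence of events. For $t=1,2,\dots$, and then for the levels $j\ge t$ in decreasing order, execute the $t$-th letter of $w^j$ on every channel of level $j$. A module with output level $j$ sees exactly $[w^{j+1},w^j]$.

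The *chain* consists of $n$ modules, alternately $M_0$ and $M_1$. The output channel of each is the input channel of the next, and all other channels are private. Its architecture is a path. Its input and output channels get the levels $n+1,\dots,1$.

*Opacity.* Let $\pi_2=\{\mathit{done}\}$, and let $\mathit{done}$ be the only observable event. Each module is the disjoint union of three automata, each with an initial state:

1. an *idle* state with self-loops under $\pi_0\cup\pi_1$;
2. an automaton that executes a counting word and then $\mathit{done}$, and stops in the only secret state;
3. an automaton that executes some $[x,y]$ with $x\to y$ and then $\mathit{done}$, and stops.

Assume that $T$ tiles the plane, and let $s$ be a word of any network. Let $U$ be the set of modules that have seen a counting word followed by $\mathit{done}$. Their input and output channels carry only $\tau$. Let the level of such a channel be its number of events. Each module of $U$ then has input level one above its output level.

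Replace the $t$-th $\tau$ on each channel of level $j$ by the $t$-th tile of $x^j$. Now the modules of $U$ can follow the third automaton. Any other module that has seen $\mathit{done}$ had tiles on both of its channels, so it is unaffected and follows the third automaton as well. All remaining modules can stay idle. The new word has the same observation as $s$ and can reach a nonsecret state. Hence every network is opaque.

Assume that $T$ does not tile the plane. In the chain, execute the sweep of the words $\tau^j$ and then $\mathit{done}$ in every module. To reach a nonsecret state with the same observation, all modules must follow the third automaton. This would give $n$ consecutive arrows. Hence the chain is not opaque.

*A-diagnosability.* Add events $r,e,\mathit{ok}$ to each of $\pi_0$ and $\pi_1$, and let $\pi_2=\{\mathit{fault},\mathit{alarm}\}$. The event $\mathit{fault}$ is the only fault and the only unobservable event. Each module is the disjoint union of the idle state and of an automaton that executes a counting word, then $\mathit{fault}$, and then any sequence of *attempts*. An attempt is a nonempty prefix of a word
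$$r?\;r!\;[x,y]\;e?\;e!\;\mathit{ok}!\;\mathit{ok}?\;\mathit{alarm},\qquad x\to y.$$

Assume that $T$ tiles the plane, and let $s$ be a faulty word of any network. Let $U$ be the set of modules that have seen $\mathit{fault}$. The numbers of events $\tau$ again define levels on their input and output channels. Extend $s$ by

1. $r$ on these channels, in order of decreasing level;
2. the sweep of the rows $x^j$;
3. $e$ on these channels, in order of decreasing level;
4. $\mathit{ok}$ on these channels, in order of increasing level;
5. $\mathit{alarm}$ on one channel on which $\mathit{fault}$ has occurred.

Each module of $U$ sees one new attempt. The other modules see no event of $\pi_2$, so their idle states generate their entire views. Hence the extended word belongs to the network. Every word with an alarm is faulty, and so the network is A-diagnosable.

Assume that $T$ does not tile the plane. In the chain, let $s$ be the sweep of the words $\tau^j$ followed by $\mathit{fault}$ in every module. If an extension of $s$ has no alarm, then deleting its faults gives a word with the same observation, generated by the idle states. It remains to show that no extension has an alarm.

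Say that a channel *carries* a row $x$ if its sequence of events has the factor $r\,x\,e$, and that it *confirms* $x$ if it has the factor $r\,x\,e\,\mathit{ok}$. The events of an attempt on either port begin with $r$, so such a factor lies within a single attempt of each attached module. Consequently, for every module:

- if its output carries $y$, then its input carries some $x$ with $x\to y$;
- if its input confirms $x$, then its output confirms some $y$ with $x\to y$.

The input of a module that raises an alarm confirms a row, and hence also carries it. Applying the two implications along the chain gives $n$ consecutive arrows, which is impossible. Thus the chain is not A-diagnosable. Since A-diagnosability depends only on the generated languages, these modules may also be determinized.

*The usual assumptions.* In both reductions, deadlocks are removed by adding to $\pi_2$ an observable event with a self-loop at every state. The second library has no unobservable cycle. In the first, let every event of $\pi_0\cup\pi_1$ be followed by an observable acknowledgment on the same port, in all three automata. The sweeps then include the acknowledgments. The proof of opacity only renames unobservable letters in place, so it is unaffected. ∎

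## 7 Conclusion

For subgraph-closed classes of architectures, opacity and A-diagnosability of all networks over a library are decidable exactly when the paths have bounded length. For opacity, each level of replication costs exactly two exponentials of space, and we have matching bounds on the number of copies that must be inspected. The three properties, which are equally hard for one composition, behave differently under replication of depth $d\ge1$. If A-diagnosability fails, it fails at $d$-fold exponential size. A violation of opacity may need $(2d+2)$-fold exponential size. The first weakly detectable instance obeys no computable bound.

We have not determined the exact complexity of the problem in Theorem 18. We have also not treated observers that cannot tell the copies of an event apart.
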